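\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\lab}{label}

\title{Banach-Tarski Embeddings with Many Attributes\\ and Their Decoding Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher's Banach-Tarski embedding stores a labeled tree in a single vector, using a random unit vector for each token and a random orthogonal matrix for each attribute. Decodability in nearly linear dimension was sketched for one attribute and left open for more. We prove it for every set of tokens $T$, every set of attributes $A$ and every tree, of any depth. A tree with $l$ nodes is decoded with high probability in dimension $(32+o(1))\,l\log(l|A||T|)$, and the constant drops to $8$ when each token is used $o(l)$ times. We also show that $8$ is sharp, by finding the threshold of the decoding algorithm for every tree shape with random labels from a growing set of tokens. The proofs rest on a moment bound for traces of words in Haar orthogonal matrices, which holds for word lengths up to a constant fraction of the dimension.
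\end{abstract}

\section{Introduction}
Transformers \cite{Vas} compute with vectors of a fixed dimension, while much of the data they process is recursive. Maher \cite{Mah} proposed the Banach-Tarski (BT) embedding as an explicit model of how one vector can hold such data, together with an algorithm that reads the data back by thresholding inner products.

The main technical claim of \cite{Mah} is that this algorithm needs a dimension $d$ only slightly larger than the number of nodes $l$. For schemas with one attribute, that is, for lists, the bound $d>128C^2l\log(l|T|)$ is sketched there. The constant $C$ is unspecified, and the argument treats the inner products as independent. The case of several attributes, which includes every tree that branches, is left open. This raises two questions:
\begin{enumerate}
\item Does nearly linear dimension suffice for every schema and every tree?
\item At what dimension does the algorithm start to work?
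\end{enumerate}

In this paper we answer both, with no change to the embedding or the algorithm. Let $\mu$ be the largest fraction of the nodes that carry the same token. Theorem \ref{main} shows that any given tree is decoded with high probability once
$$d\ge (8+\epsilon)(1+\sqrt\mu)^2\, l\log(l|A||T|).$$
Theorem \ref{sharp} shows that for any shape with random labels, as $l,|T|\to\infty$, the algorithm passes from failure to success at
$$d=8\,l\log N,\qquad N=l+|T|\big(1+l(|A|-1)\big).$$

The difficulty is that tokens and matrices are reused. Two nodes with the same token have an expected overlap, given the matrices, equal to the normalized trace of a word in those matrices. The word can have length close to $l$, and one decision of the decoder can involve $l$ such words. Our main technical result, Theorem \ref{moments}, bounds the sum of the traces over a whole tree, without needing a good bound for any one of them.

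The dimension bounds compare as follows:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Attributes & Labels & Dimension \\
\hline
\cite{Mah}, sketch & one & any & $128C^2\,l\log(l|T|)$ \\
Theorem \ref{main} & any number & any & $(32+o(1))\,l\log(l|A||T|)$ \\
Theorem \ref{main} & any number & $\mu\to0$ & $(8+o(1))\,l\log(l|A||T|)$ \\
Theorem \ref{sharp} & any number & random, $|T|\to\infty$ & $(8+o(1))\,l\log N$, sharp \\
\hline
\end{tabular}
\end{center}

\subsection{Related Work}
The embedding and the decoder are taken from \cite{Mah}. In the literature on vector symbolic architectures, binding by random matrices was proposed by Gallant and Okaywe \cite{GO}, and Gallant \cite{Gal} used orthogonal matrices for nested records.

Plate \cite{Pla} and Frady, Kleyko and Sommer \cite{FKS} estimate the capacity of such codes by modeling the crosstalk as independent Gaussian noise. That model predicts a threshold of the form $8l\log N$. Our contribution is to prove the prediction for the dependent vectors of the BT embedding.

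Rigorous bounds were given by Thomas, Dasgupta and Rosing \cite{TDR}, using incoherence, and by Clarkson, Ubaru and Yang \cite{CUY}. For sequences encoded with one cyclic shift, the norm preservation bound of \cite{CUY} is quadratic in the number of repetitions of a token. Lo \cite{Lo} studies recursive binding with sign vectors, which commute.

Charles, Yin and Rozell \cite{CYR} prove a restricted isometry property for the powers of one orthogonal matrix with independent uniform eigenvalue pairs. Their bound carries a fifth power of a logarithm and gives stable recovery of all sparse sequences by convex programming. It does not cover several matrices.

Traces of fixed words in Haar matrices are asymptotically Gaussian \cite{DS,MSS}. For unitary matrices, Davis \cite{Dav} lets the words grow with the dimension, and the Weingarten estimates of Avni, Glazer and Larsen \cite[Section 8]{AGL} allow a total length of order $d^{4/7}$. We need orthogonal matrices and a total length of order $d$.

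Our starting point is the standard loop, or Schwinger-Dyson, equation \cite{CGM,Cha}. Iterating it to bound traces of long words goes back at least to Hastings \cite{Has}. What we add is an induction over trees of words, in which the equation is applied at a centroid.

\section{The BT Embedding}
\subsection{Definitions}
We fix nonempty finite sets $T$ of \emph{tokens} and $A$ of \emph{attributes}, and identify each node of a tree with its path from the root. A \emph{tree} is thus a nonempty finite set $\tau$ of words in $A$, closed under taking prefixes, with a map $\lab:\tau\to T$. We write $l=|\tau|$, $l_s$ for the number of nodes with label $s$, and $\mu=\max_s l_s/l$.

The \emph{boundary} $\partial\tau$ consists of the words $wa\notin\tau$ with $w\in\tau$ and $a\in A$. It has $1+l(|A|-1)$ elements, so $N=l+|T||\partial\tau|$. Logarithms are natural. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

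\subsection{Random Embeddings}
Let $e_s$, $s\in T$, be uniform unit vectors in $\R^d$, and let $U_a$, $a\in A$, be Haar matrices in $O_d$, all independent. Extend $a\mapsto U_a$ to a homomorphism $g\mapsto U_g$ of the free group $\F$ on $A$. The BT embedding of $\tau$ is
$$v=\sum_{w\in\tau}U_we_{\lab(w)}=\sum_{s\in T}M_se_s,\qquad M_s=\sum_{\lab(w)=s}U_w .$$
Stacking the $e_s$ into a column $e$ and the $M_s$ into a block row $M$, we have $v=Me$ and
\begin{equation}\label{opnorm}
\|M\|^2\le\sum_s l_s^2\le\mu l^2 .
\end{equation}

\subsection{Trace Sums}
Elements $g\in\F$ are written as reduced words, of length $|g|$, and we put $\tr(g)=\Tr U_g$. This function is unchanged when $g$ is conjugated or inverted.

\begin{definition}
For a finite $S\subset\F$, $\size(S)$ is the number of distinct nonempty prefixes of words in $S$. A \emph{trace sum of size at most $n$} is a random variable $\sum_{g\in S}c_g\tr(g)$, where $1\notin S$, $\size(S)\le n$, and the $c_g\in[-1,1]$ are constants.
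\end{definition}

Equivalently, $\size(S)$ counts the edges of the subtree of the Cayley graph spanned by $S\cup\{1\}$. Decoding uses only the following fact about the matrices, which is proved in Section \ref{matrices}.

\begin{lemma}\label{tail}
For each $\eta>0$ there is $C(\eta)$ such that, if $d\ge C(\eta)l$ and $Z$ is an average of trace sums of size at most $2l$, then $\Prob(|Z|>\eta d)\le e^{-d/l}$.
\end{lemma}

\section{Decoding BT Embeddings}\label{decoding}
Define the \emph{score} of token $s$ at path $u$ by $X(u,s)=\ip{U_ue_s}{v}$. In this notation the decoder of \cite{Mah} is:

\subsubsection*{Algorithm 1:}
\begin{enumerate}
\item Begin with the empty path $u$.
\item If $\max_sX(u,s)\le1/2$, abandon $u$.
\item Otherwise output a node at $u$, labeled by a token of largest score, and run step 2 at $ua$ for every $a\in A$.
\end{enumerate}

The output is $\tau$ exactly when:
\begin{enumerate}
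\item[(D1)] $X(u,\lab(u))>1/2$ for all $u\in\tau$;
\item[(D2)] $X(u,s)\le1/2$ for all $u\in\partial\tau$ and $s\in T$;
\item[(D3)] at each $u\in\tau$ the token selected is $\lab(u)$.
\end{enumerate}
Note that $N$ is the number of inequalities in (D1) and (D2).

\subsubsection*{Randomness of the Tokens}
Given the matrices, each score is a quadratic form in $e$. We transfer the usual bound for Gaussian quadratic forms (see \cite{LM}) to spheres, keeping its leading constant.

\begin{lemma}\label{quad}
Let $d\ge2$, let $B$ be a fixed matrix with symmetric part $\bar B$, and let $Q=e^\top Be$. Then $\E Q=\Tr B/d$, and for $y>0$,
$$\Prob(|Q-\E Q|\ge y)\le2\exp\left(-\frac{(d-1)^2y^2}{4\|\bar B\|_F^2+8dy\|B\|}\right).$$
\end{lemma}

\begin{proof}
The mean follows from $\E ee^\top=I/d$. Choose independent radii $r_s$ so that $\xi_s=r_se_s$ has law $N(0,I/d)$. Then $\E r_s^2=1$, and $\operatorname{Var}r_s\le1/d$ by the Gaussian Poincar\'e inequality. So $\alpha=(\E r_s)^{-2}$ lies in $[1,d/(d-1)]$.

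Form $B'$ from $\bar B$ by multiplying the off-diagonal blocks by $\alpha$ and replacing each diagonal block by its traceless part. Then
$$\E[\xi^\top B'\xi\mid e]=Q-\E Q,\quad \Tr B'=0,\quad \|B'\|_F\le\alpha\|\bar B\|_F,\quad\|B'\|\le2\alpha\|B\|.$$
Let $\kappa_i$ be the eigenvalues of $B'/d$, and put $a=2\|\bar B\|_F^2/(d-1)^2$ and $c=4\|B\|/(d-1)$. For $c|\theta|<1$, Jensen's inequality gives
$$\log\E \exp(\theta(Q-\E Q))\le\sum_i\Big(-\theta\kappa_i-\tfrac12\log(1-2\theta\kappa_i)\Big)\le\frac{a\theta^2}{2(1-c|\theta|)} .$$
Apply Markov's inequality with $\theta=\pm y/(a+cy)$.
\end{proof}

\subsubsection*{Scaling Law}
Together, Lemmas \ref{tail} and \ref{quad} answer the first question of the introduction.

\begin{theorem}\label{main}
For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for every $T$ and $A$, every tree with $l$ nodes, and every $d\ge C_\epsilon l$,
$$\Prob(\text{Algorithm 1 fails})\le 6\,l|A||T|\exp\left(-\frac{(1-\epsilon)\,d}{8(1+\sqrt\mu)^2\,l}\right).$$
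In particular, there is an absolute constant $C$ such that, for $\delta\in(0,1)$, the failure probability is at most $\delta$ whenever $d\ge C\,l\log(6l|A||T|/\delta)$.
\end{theorem}

\begin{proof}
Call $(u,s)$ a \emph{test} if $u\in\tau\cup\partial\tau$ and $s\in T$. There are $(1+l|A|)|T|\le2l|A||T|$ tests. Let $J(u,s)=1$ if $u$ is a node with label $s$, and $J(u,s)=0$ otherwise. The algorithm succeeds if $|X-J|<1/2$ for every test.

The conditional mean of a score is
\begin{equation}\label{mean}
\E[X(u,s)\mid U]=\frac{\Tr(U_u^\top M_s)}d=J(u,s)+\frac{Z(u,s)}d,
\end{equation}
where $Z(u,s)$ is the sum of $\tr(u^{-1}w)$ over the nodes $w\ne u$ with label $s$. The tree $\tau\cup\{u\}$ has at most $l$ edges, and its translate by $u^{-1}$ contains $1$. Hence $Z(u,s)$ is a trace sum of size at most $l$.

Fix $\eta\in(0,1/2)$, and let $\mathcal G$ be the event that $|Z(u,s)|\le\eta d$ for every test. By Lemma \ref{tail}, $\Prob(\mathcal G^c)\le2l|A||T|e^{-d/l}$ when $d\ge C(\eta)l$. On $\mathcal G$,
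\begin{equation}\label{frob}
\|M_s\|_F^2=\sum_{\lab(u)=s}\Tr(U_u^\top M_s)\le(1+\eta)l_sd .
\end{equation}
Now $X(u,s)=e^\top Be$, where block row $s$ of $B$ is $U_u^\top M$ and the other block rows vanish. By \eqref{opnorm} and \eqref{frob}, $\|B\|\le\sqrt\mu\,l$ and
$$\|\bar B\|_F^2\le\tfrac12\big(\|M\|_F^2+\|M_s\|_F^2\big)\le\tfrac12(1+\eta)(1+\mu)ld .$$
Lemma \ref{quad} with $y=1/2-\eta$ gives, on $\mathcal G$,
\begin{equation}\label{onetest}
\Prob\big(|X-J|\ge\tfrac12\mid U\big)\le2\exp\left(-\frac{(1-1/d)^2(1-2\eta)^2}{1+\eta}\cdot\frac{d}{8(1+\sqrt\mu)^2l}\right).
\end{equation}
For $\eta=\epsilon/10$ and $d\ge4/\epsilon$, the first fraction is at least $1-\epsilon$. Sum over the tests and add $\Prob(\mathcal G^c)$. For the last assertion take $\epsilon=1/2$ and use $\mu\le1$.
\end{proof}

As in the scaling law of \cite{Mah}, the tree is chosen independently of the embedding.

\subsection{Comparison with Empirical Results}
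The experiments of \cite{Mah} find reliable decoding at about $d=125\,l$. For $l=16$, $|T|=100$, $|A|=4$ and a failure rate of $\delta=10^{-3}$, the expression $8\log(N/\delta)$ is about $123$. This agreement is only suggestive, since our constant $C_\epsilon$ is far too large to cover those dimensions.

\section{The Decoding Threshold}
In this section we show that neither the logarithm nor the constant $8$ can be improved for Algorithm 1.

\begin{theorem}\label{sharp}
Fix $\epsilon\in(0,1)$. Take any sequence of schemas and tree shapes with $l\to\infty$ and $|T|\to\infty$. Give the nodes independent uniform labels, independently of the embedding.
\begin{enumerate}
\item[(a)] If $d\ge(8+\epsilon)l\log N$, then Algorithm 1 succeeds with probability tending to $1$.
\item[(b)] If $d\le(8-\epsilon)l\log N$ and $d/l\to\infty$, then it succeeds with probability tending to $0$.
\end{enumerate}
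\end{theorem}

\begin{proof}
Since $\E\mu^2\le\E\sum_s l_s^2/l^2\le1/l+1/|T|$, we may restrict to labelings with $\mu\to0$. Throughout, $\eta>0$ is a constant that is sufficiently small in terms of $\epsilon$.

(a) If $|A|\ge2$, then $l|A||T|\le2N$ and Theorem \ref{main} applies. Let $|A|=1$, so that $N=l+|T|$. Then $\Prob(\mathcal G^c)\le2N^2e^{-d/l}\to0$, and \eqref{onetest} handles the $N$ inequalities in (D1) and (D2).

For (D3), consider $X(u,\lab(u))-X(u,s)$ with $s\ne\lab(u)$. On $\mathcal G$ its conditional mean is at least $1-2\eta$. Its matrix has two nonzero block rows $\pm U_u^\top M$, so $\|B\|\le\sqrt{2\mu}\,l$ and $\|\bar B\|_F^2\le(1+\eta)(1+2\mu)ld$. By Lemma \ref{quad}, the difference is nonpositive with probability at most
$$2\exp\big(-(1-5\eta-o(1))\,d/(4l)\big)=o(N^{-2}).$$
There are at most $l|T|\le N^2$ such differences.

(b) We find many tests whose errors are nearly independent Gaussians. Let
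$$\rho=d/l,\qquad K=\lceil\exp(\rho/(8-\epsilon/2))\rceil .$$
Then $K\to\infty$, $K=o(N)$ and $K^2e^{-\rho}\to0$. Call an event \emph{negligible} if it has probability $O(e^{-\rho})$. We will discard $O(K^2)$ negligible events.

\emph{The labels.} Fix $T_0\subset T$ with $|T_0|=\lceil\eta|T|\rceil$, and let $T_1=T\setminus T_0$. With probability tending to $1$:
\begin{enumerate}
\item[(L1)] between $\eta l/2$ and $2\eta l$ nodes have labels in $T_0$;
\item[(L2)] for each $\gamma\in\F\setminus\{1\}$, at most $\eta l$ nodes $w$ have $\gamma w\in\tau$ and $\lab(\gamma w)=\lab(w)$.
\end{enumerate}
The first is the law of large numbers. For the second, at most $l^2$ elements $\gamma$ matter. Each has infinite order, so the pairs $\{w,\gamma w\}$ form disjoint paths. The equalities of labels along these pairs are therefore independent events of probability $1/|T|\le\eta/2$. Hoeffding's inequality bounds the probability that (L2) fails by $l^2e^{-\eta^2l/2}$.

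Fix such a labeling. At least $\eta N/2$ of the tests in (D1) and (D2) have their token in $T_0$. Select $K$ of them. Let $M^{(i)}$ be $M$ with the blocks outside $T_i$ set to zero, and put $v_i=M^{(i)}e$, so that $v=v_0+v_1$. Apply Lemma \ref{tail} to the average of $Z(u,\lab(u))$ over the nodes with labels in $T_i$. By the equality in \eqref{frob}, outside a negligible event,
$$\|M^{(0)}\|_F^2\le4\eta ld,\qquad\|M^{(1)}\|_F^2\le2ld .$$

\emph{The contribution of $v_0$.} For a selected test, $\ip{U_ue_s}{v_0}$ has the conditional mean \eqref{mean}. Its matrix has $\|\bar B\|_F^2\le4\eta ld$ and $\|B\|\le\sqrt\mu\,l=o(l)$. Lemma \ref{tail}, and Lemma \ref{quad} with $y=5\sqrt\eta$, show that outside a negligible event
\begin{equation}\label{small}
|\ip{U_ue_s}{v_0}-J(u,s)|\le6\sqrt\eta .
\end{equation}

\emph{The contribution of $v_1$.} Let $u,u'$ be paths of selected tests, and put $\gamma=u(u')^{-1}$. The form $\ip{U_u^\top v_1}{U_{u'}^\top v_1}$ has matrix $B=(M^{(1)})^\top U_\gamma M^{(1)}$, with $\|B\|\le\mu l^2$ and $\|B\|_F^2\le2\mu l^3d$. Since $\mu\to0$, Lemma \ref{quad} places it within $\eta l$ of its conditional mean, outside a negligible event. That mean is
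$$\frac1d\sum_{w',w}\tr\big((w')^{-1}u\cdot(u')^{-1}w\big),$$
summed over pairs of nodes with the same label in $T_1$.

For fixed $w'$, the nontrivial words form a trace sum of size at most $|(w')^{-1}u|+l\le2l$. By Lemma \ref{tail} for the average over $w'$, they contribute at most $\eta l$ in absolute value, outside a negligible event. Each trivial word contributes $1$. There are at least $(1-2\eta)l$ trivial words if $u=u'$, by (L1), and at most $\eta l$ otherwise, by (L2). Thus
\begin{equation}\label{gram}
\|v_1\|^2\ge(1-4\eta)l,\qquad\left|\ip{U_u^\top v_1}{U_{u'}^\top v_1}\right|\le3\eta l\quad(u\ne u').
\end{equation}

\emph{The largest error.} Condition on $U$ and $(e_s)_{s\in T_1}$ satisfying \eqref{gram}. For $s\in T_0$ write $e_s=\xi_s/\|\xi_s\|$, with independent $\xi_s\sim N(0,I/d)$. To each selected test attach the variable $\pm\ip{\xi_s}{U_u^\top v_1}$, with sign $-$ in (D1) and $+$ in (D2). These $K$ variables are jointly Gaussian and centered. They have a common variance of at least $(1-4\eta)/\rho$, and correlations at most $4\eta$.

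Slepian's inequality \cite{Sle} says that raising the correlations of standard Gaussians makes their maximum stochastically smaller. We compare with $\sqrt{4\eta}\,\zeta_0+\sqrt{1-4\eta}\,\zeta_i$, $1\le i\le K$, where the $\zeta_i$ are independent standard Gaussians. With probability tending to $1$, the largest of our variables is therefore at least
$$(1-5\eta)\sqrt{2\log K/\rho}\ \ge\ (1-5\eta)(4-\epsilon/4)^{-1/2}.$$
Each event $\|\xi_s\|>1+\eta$ has probability at most $e^{-\eta^2d/2}$ and is negligible. Using \eqref{small}, some selected test has
$$\pm(X-J)\ge\frac{1-5\eta}{1+\eta}(4-\epsilon/4)^{-1/2}-6\sqrt\eta>\frac12 ,$$
and it violates (D1) or (D2).
\end{proof}

For $|A|\ge2$ we have $\log N=\log(l|A||T|)+O(1)$, so the best constant valid for all trees lies between $8$ and $32$. We do not determine it. Part (b) makes no claim about bounded $d/l$ or about other decoders.

\section{Random Matrices and Decoding}\label{matrices}
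It remains to prove Lemma \ref{tail}. We will deduce it from the following bound, which does not depend on the number of attributes.

\begin{theorem}\label{moments}
Let $Z_1,\dots,Z_m$ be trace sums whose sizes add up to at most $L$, where $0<L\le d/1000$. Then
$$|\E Z_1\cdots Z_m|\le\frac{(9L)^m}{\sqrt{m!}} .$$
\end{theorem}

Integration by parts rearranges the words in a product of traces and gains a factor $1/d$. The gain is lost when a word collapses to $1$, whose trace is $d$. We will keep the words in families of distinct group elements, so that at most one member of a family can collapse.

\subsection{Derivatives of Traces}
All functions below are polynomials in the entries of the $U_a$. For a letter $x\in A\cup A^{-1}$ and a skew-symmetric matrix $W$, let $\partial_{x,W}$ be the derivative at $\theta=0$ along $U_x\mapsto \exp(\theta W)U_x$. This flow preserves Haar measure, so $\E\,\partial_{x,W}F=0$.

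A \emph{cut} of $g$, with respect to $x$, is a prefix $y$ of $g$ that is followed by $x$ or ends with $x^{-1}$. Its sign $\sigma(y,g)$ is $+1$ in the first case and $-1$ in the second. The cases are exclusive because $g$ is reduced. Writing $g=yq$,
\begin{equation}\label{cuts}
\partial_{x,W}U_g=\sum_{\text{cuts }y}\sigma(y,g)\,U_yWU_q .
\end{equation}
A cut $y$ corresponds to the edge $\{y,yx\}$ of the Cayley graph. So the words of a set $R$ have at most $\size(R)$ distinct cuts between them.

For $h\ne1$, let $\nabla_{x,h}F$ be $\partial_{x,W}F$ evaluated at $W=U_h-U_h^\top$. This is a derivation. An \emph{operator} of order $r\ge0$ is a composition $D=\nabla_{x_r,h_r}\cdots\nabla_{x_1,h_1}$, and its \emph{length} is $|D|=\sum_i|h_i|$. By \eqref{cuts},
$$\nabla_{x,h}\tr(g)=\sum_{\text{cuts }y}\sigma(y,g)\big(\tr(yhq)-\tr(yh^{-1}q)\big).$$
For fixed $y$, the map $g\mapsto yh^{\pm1}q$ is left multiplication by $yh^{\pm1}y^{-1}$. It inserts a path of length $|h|$ at the vertex $y$ in the tree of the words that pass through $y$. Iterating, we obtain:

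\begin{lemma}\label{diff}
Let $D$ have order $k$, and let $\size(R)+|D|\le n$. There are at most $(2n)^k$ pairs $\gamma_j\in\F$, $\sigma_j:R\to\{0,\pm1\}$ such that
$$D\tr(g)=\sum_j\sigma_j(g)\tr(\gamma_jg)\qquad(g\in R).$$
For each $j$, the words $\gamma_jg$ with $\sigma_j(g)\ne0$ satisfy $|\gamma_jg|\le|g|+|D|$ and form a set of size at most $\size(R)+|D|$. If $k=0$, the only term is $\tr(g)$. If $k=1$, there are at most $2\size(R)$ terms.
\end{lemma}

Here and below, the size of a set of words always means $\size(\cdot)$, and $|S|$ is its cardinality.

\subsection{The Loop Equation}
Let $W$ range over the matrices $E_{ij}-E_{ji}$, $i<j$. For every matrix $P$,
$$\sum_WWPW=P^\top-(\Tr P)I,\qquad\sum_W\Tr(WP)W=P^\top-P .$$
Let $g=txw$ without cancellation. Apply $\E\,\partial_{x,W}=0$ to $\Tr(U_tWU_{xw})F$ and sum over $W$. The derivative of $F$ contributes $-\nabla_{x,t^{-1}gt}F$. The displayed letter $x$ contributes $(1-d)\tr(g)F$. Every other cut $y$ divides $g$ into three consecutive subwords,
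\begin{equation}\label{phq}
g=phq,\qquad\{p,ph\}=\{t,y\},\qquad h\ne1,
\end{equation}
and contributes $\sigma(y,g)\sum_W\Tr(U_pWU_hWU_q)F$. This proves the loop equation:

\begin{lemma}\label{loop}
With $p,h,q$ as in \eqref{phq},
\begin{align*}
(d-1)\,\E[\tr(g)F]={}&-\E\,\nabla_{x,t^{-1}gt}F+\sum_{y\ne t}\sigma(y,g)\,\E[\tr(ph^{-1}q)F]\\
&-\sum_{y\ne t}\sigma(y,g)\,\E[\tr(h)\tr(pq)F].
\end{align*}
\end{lemma}

We call the terms of the two sums \emph{twists} and \emph{splits}.

\subsection{Summing over a Tree}
For $b\ge0$ and $\lambda\ge1$, define the seminorm
$$[F]_{b,\lambda}=\max_{|D|\le b}\ (\lambda d)^{-\operatorname{order}(D)}\,|\E\,DF| .$$
The maximum includes the identity operator, so $|\E F|\le[F]_{b,\lambda}$.

\begin{lemma}\label{key}
Let $n\ge0$ be an integer and let $\lambda\ge1$, with $\lambda n\le d/1000$. Let $S_0\subset\F\setminus\{1\}$ have size at most $n$. If $[F_g]_{|g|,\lambda}\le1$ for every $g\in S_0$, then
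$$\sum_{g\in S_0}|\E[\tr(g)F_g]|\ \le\ \lambda\Big(8|S_0|+\frac{1000\,n^2}d\Big)\ \le\ 9\lambda n .$$
\end{lemma}

\begin{proof}
The second inequality follows from $|S_0|\le n\le d/1000$. We prove the first by induction on $n$, for all $\lambda$ at once. The case $n=0$ is trivial, so let $n\ge1$.

\emph{Step 1: an extremal set.} For $b\ge0$, let $\mathcal F_b$ consist of $0$ and the functions
$$\pm(\lambda d)^{-\operatorname{order}(D)}DF_g,\qquad g\in S_0,\quad|D|\le|g|-b .$$
These sets are finite and decrease with $b$. Every $F\in\mathcal F_b$ satisfies $[F]_{b,\lambda}\le1$, and
\begin{equation}\label{closed}
(\lambda d)^{-\operatorname{order}(D)}DF\in\mathcal F_{b-|D|}\qquad\text{if }|D|\le b .
\end{equation}
For each $g\in\F\setminus\{1\}$, choose $H_g\in\mathcal F_{|g|}$ maximizing $\E[\tr(g)H_g]$, and call the maximum $\beta(g)$. Put
$$\beta(S)=\sum_{g\in S}\beta(g),\qquad\phi(k)=\lambda\Big(8k+\frac{1000\,n^2}d\Big),\qquad\Theta=\max_S\frac{\beta(S)}{\phi(|S|)},$$
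where $S$ ranges over the finitely many subsets of $\F\setminus\{1\}$ of size at most $n$. Since $\pm F_g\in\mathcal F_{|g|}$, it suffices to show $\Theta<1$. Suppose that $\Theta\ge1$, and let $S$ attain it.

\emph{Step 2: a centroid.} For a nonempty word $z$, let $\nu(z)$ count the distinct prefixes of words of $S$ that begin with $z$, including $z$ itself. Suppose first that $\nu(z)\le n/2$ for all $z$. Sorting $S$ by first letter gives sets of size at most $n/2$, whose squared sizes sum to at most $n^2/2$. Induction gives $\beta(S)\le\lambda(8|S|+500n^2/d)$, a contradiction.

So there is a longest word $z$ with $\nu(z)>n/2$. Write $z=tx$, where $x$ is a letter, and put $n_0=n-\nu(z)$. Let $n_1,n_2,\dots$ be the nonzero values of $\nu$ at the one-letter extensions of $z$. Then
\begin{equation}\label{centroid}
|t|\le n_0<n/2,\qquad n_i\le n/2,\qquad\sum_{i\ge1}n_i=n-n_0-1 .
\end{equation}

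\emph{Step 3: exceptional words.} Remove from $S$, in turn, the following words, and call the remaining set $S'$.
\begin{enumerate}
\item[(i)] Words that do not begin with $z$. They form a set of size at most $n_0$.
\item[(ii)] Words $g=php^{-1}$, where $h$ is a suffix of $t$ and $t=ph$. Replace $g$ by $h^{-1}$. The replacements are prefixes of $t^{-1}$, so they form a set of size at most $n_0$.
\item[(iii)] Words $g=zwz^{-1}$, without cancellation. Replace $g$ by $w$. Sorted by first letter, the replacements form sets of sizes at most $n_1,n_2,\dots$.
\end{enumerate}
Each replacement is injective, preserves the trace and nontriviality, and does not increase length. So the induction hypothesis applies to each of these sets, with the functions $H_g$. By \eqref{centroid}, their squared sizes sum to at most $2n_0^2+\frac n2(n-n_0)\le\frac34n^2$. Hence
\begin{equation}\label{exc}
\beta(S\setminus S')\le\lambda\big(8|S\setminus S'|+750\,n^2/d\big).
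\end{equation}

For $g\in S'$, every factorization \eqref{phq} has $pq\ne1$. Indeed, suppose $q=p^{-1}$. If $t=ph$, then $g$ is of type (ii). If $t=p$, then $q=t^{-1}$, which does not begin with $x$ because $tx$ is reduced. The cut $y=th$ must then end with $x^{-1}$. As $h$ begins with $x$, the word $g$ is of type (iii).

We now apply Lemma \ref{loop} to each $g\in S'$, with $F=H_g$ and the same $t$ and $x$, and sum over $g$. Let $Y$ be the set of cuts $y\ne t$ that occur, so that $|Y|\le n$. The words $p$ and $h$ depend only on $y$. Put $V=\Theta\,\phi(|S'|)$. By the definition of $\Theta$,
\begin{equation}\label{V}
\beta(R)\le V\quad\text{whenever}\quad1\notin R,\quad\size(R)\le n,\quad|R|\le|S'| .
\end{equation}

\emph{Step 4: derivatives and twists.} Since $|t^{-1}gt|\le|g|$, the terms $\E\,\nabla_{x,t^{-1}gt}H_g$ contribute at most $\lambda d|S'|$ in absolute value.

For fixed $y$, the words $ph^{-1}q$ are distinct, are no longer than the corresponding $g$, and form a set of size at most $n$. By \eqref{V}, the nontrivial ones contribute at most $V$.

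If $ph^{-1}q=1$, then $t^{-1}gt=h^2$. Square roots in a free group are unique and $y=th^{\pm1}$, so this happens for at most two cuts of each $g$. Each such term is at most $d\,|\E H_g|\le d$. In total the twists contribute at most $nV+2d|S'|$.

\emph{Step 5: splits.} Since $\tr(h)=\tr(t^{-1}y)$, the splits add up to
$$\sum_{y\in Y}\E[\tr(t^{-1}y)\,G_y],\qquad G_y=\sum_g\sigma(y,g)\tr(pq)H_g,$$
where $g$ ranges over the words of $S'$ that have $y$ as a cut. We claim that
\begin{equation}\label{G}
[G_y]_{|h|,\,4\lambda/3}\le V+6n/\lambda .
\end{equation}
For fixed $y$, the words $pq$ are distinct, and they are nontrivial by Step 3. They satisfy $|pq|\le|g|-|h|$ and form a set of size at most $n-|h|$.

Let $D$ have order $r$ and $|D|\le|h|$. By the Leibniz rule, $D(\tr(pq)H_g)$ is the sum of $(D'\tr(pq))(D''H_g)$ over the $2^r$ ways to distribute the derivations between $D'$ and $D''$. Fix one, with $D'$ of order $k$, and expand $D'\tr(pq)$ by Lemma \ref{diff}. The words that appear satisfy
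$$|\gamma_jpq|\le|g|-|h|+|D'|\le|g|-|D''| .$$
So $(\lambda d)^{k-r}D''H_g\in\mathcal F_{|\gamma_jpq|}$, by \eqref{closed}.

Fix $j$ and sum over $g$. By \eqref{V}, the nontrivial words $\gamma_jpq$ contribute at most $(\lambda d)^{r-k}V$. At most one of the words is trivial, and none is if $k=0$. A trivial word contributes at most $(\lambda d)^{r-k}d$. Therefore
$$|\E\,DG_y|\le\sum_{k=0}^r\binom rk(2n)^k(\lambda d)^{r-k}\big(V+d\,\mathbf 1_{k\ge1}\big)\le\Big(\frac{4\lambda d}3\Big)^r\Big(V+\frac{6n}\lambda\Big).$$
Here we used $2n\le\lambda d/3$, which also gives $d(2n)^k\le(6n/\lambda)(\lambda d/3)^k$ for $k\ge1$. This proves \eqref{G}.

Next, divide the words $t^{-1}y$, $y\in Y$, into the prefixes of $t^{-1}$, the single word $x$, and the longer words beginning with $x$, sorted by second letter. These sets have sizes at most $n_0$, $1$ and $n_i+1$, which sum to at most $2n$.

Each of the sets has size at most $3n/4$. For $n\ge3$ this follows from $\lfloor n/2\rfloor+1\le3n/4$. For $n\le2$ the word $t$ is empty. Then $Y$ is empty if $n=1$, and $Y\subset\{x\}$ if $n=2$.

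So the induction hypothesis applies to each set with $4\lambda/3$ in place of $\lambda$. By \eqref{G}, the splits contribute at most
$$9\cdot\frac{4\lambda}3\cdot2n\,\Big(V+\frac{6n}\lambda\Big)=24\lambda nV+144n^2 .$$

\emph{Step 6: conclusion.} Steps 4 and 5 give
$$(d-1)\beta(S')\le3\lambda d|S'|+25\lambda nV+144n^2 .$$
Since $d-1\ge3d/4$ and $\lambda n\le d/1000$, and since $\Theta,\lambda\ge1$,
$$\beta(S')\le4\lambda|S'|+\frac V{30}+\frac{192\,n^2}d\le\Theta\lambda\Big(8|S'|+\frac{226\,n^2}d\Big).$$
Adding \eqref{exc} yields $\beta(S)\le\Theta\lambda(8|S|+976\,n^2/d)<\Theta\,\phi(|S|)$. This contradicts the choice of $S$.
\end{proof}

\subsection{Moments and Tails}
\begin{proof}[Proof of Theorem \ref{moments}]
Fix $L$, put $\omega_m=(9L)^m/\sqrt{m!}$, and use induction on $m$. The case $m=0$ is trivial. Order the factors so that $Z_m$ has the smallest size, $n\le L/m$. Let $F=Z_1\cdots Z_{m-1}$ and $\lambda=\sqrt m$. Then $\lambda n\le d/1000$.

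By Lemma \ref{diff}, $\nabla_{x,h}$ turns a trace sum of size $n'$ into at most $2n'$ terms of the form $Z'+cd$. Here $Z'$ is a trace sum of size at most $n'+|h|$, and $cd$, with $|c|\le1$, accounts for the one word that may become trivial.

Let $D$ have order $r$ and $|D|\le n$, and apply its derivations to $F$ one at a time. The factors of $F$ have total size at most $L-n$, so every product that arises has total size at most $L$. By induction, and since $\omega_{k-1}\le\omega_k\sqrt m/(9L)$ for $1\le k\le m$,
\begin{align*}
|\E\,DF|&\le(2L)^r\sum_{j\le\min(r,m-1)}\binom rjd^j\,\omega_{m-1-j}\\
&\le\omega_{m-1}\Big(2L+\frac{2d\sqrt m}9\Big)^r\le\omega_{m-1}(\lambda d)^r .
\end{align*}
Thus $[F]_{n,\lambda}\le\omega_{m-1}$. The words in $Z_m$ have length at most $n$, so Lemma \ref{key} gives
$$|\E Z_mF|\le9\lambda n\,\omega_{m-1}\le\frac{9L}{\sqrt m}\,\omega_{m-1}=\omega_m .$$
\end{proof}

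\begin{proof}[Proof of Lemma \ref{tail}]
Let $d\ge4000\,l$, and let $m$ be the largest even integer with $m\le d/(2000\,l)$. Then $m\ge d/(4000\,l)$. For a trace sum $Z$ of size at most $2l$, Theorem \ref{moments} with $L=2lm$ and the bound $m!\ge(m/e)^m$ give
$$(\E Z^m)^{1/m}\le30\,l\sqrt m\le\sqrt{ld}.$$
By Minkowski's inequality the same holds for averages of such sums. If $\eta^2d\ge l$, Markov's inequality gives
$$\Prob(|Z|>\eta d)\le\Big(\frac l{\eta^2d}\Big)^{d/(8000\,l)} .$$
This is at most $e^{-d/l}$ once $d/l$ is large enough in terms of $\eta$.
\end{proof}

This completes the proofs of Theorems \ref{main} and \ref{sharp}.

\end{document}
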